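\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RBO}{R^{\mathrm{BO}}}
\newcommand{\od}{\mathrm{o}}
\newcommand{\ev}{\mathrm{e}}

\title{Distribution-Free Bayes Optimality for Sparse Count Data, with the Exact Minimax Excess Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study simultaneous testing of $n$ Poisson means, of which a small proportion $p$ are signals and the rest are close to zero. Paul and Chakrabarti showed that rules based on one-group global-local priors come within a constant factor of the risk of the Bayes Oracle, when the means follow a mixture of two Gamma distributions and the null means are much smaller than $p$. We remove the constant factor, the Gamma assumption and the requirement that the null means be smaller than $p$. The signal distribution is arbitrary and unknown. The null distribution is also unknown, and may for instance be any distribution on an interval $[0,\rho]$ with $\rho=o(1/\log^2n)$. We choose the tail index of the one-group prior from the data. The risk of the resulting rule exceeds that of the Oracle by at most $(c^*+o(1))\,np/\log(np)$, uniformly over both distributions, where $c^*=\frac12\max_{0<\gamma<\pi}\gamma\sin\gamma=0.9098\ldots$. When $p$ is known, a variant achieves the constant $1/2$. Under polynomial sparsity, and whenever the null means may be as large as $p$, no testing rule can improve either constant. We thus obtain the exact asymptotic minimax excess risk and the exact price of not knowing the sparsity.

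\medskip
\noindent\textbf{\textit{Keywords---}} Quasi-sparse count data, Bayes Oracle, one-group prior, empirical Bayes, minimax excess risk, adaptation
\end{abstract}

\section{Introduction}\label{s:intro}

Many large data sets call for testing thousands of hypotheses, of which only a few are false. A demanding way to judge a procedure in such a problem is to compare its expected number of mistakes with that of the Bayes Oracle, which knows how the nulls and the signals are distributed. Bogdan et al.\ \cite{BCFG} call a rule asymptotically Bayes optimal under sparsity when the ratio of the two risks tends to one.

For normal data this theory is well developed. Rules based on one-group shrinkage priors, proposed in \cite{CPS}, attain the Oracle risk up to a constant \cite{DG,GTGC}, and horseshoe-type priors attain it with constant one \cite{GC}. Recent work treats sharp minimaxity \cite{ACR,PGC} and dependent observations \cite{GC26}.

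Much less is known for counts, such as the numbers of crimes recorded in many small areas. Let $Y_i\sim Poi(\theta_i)$ independently, with most of the $\theta_i$ near zero. For such ``quasi-sparse'' data, Datta and Dunson \cite{DD} introduced the hierarchy
\begin{equation}\label{e:og}
\theta_i\mid\lambda_i,\tau\sim Ga(\alpha_0,\lambda_i^2\tau^2),\qquad \lambda_i^2\sim\pi_1,
\end{equation}
where the parameters of the Gamma distribution are its shape and scale. They declare a signal when the posterior mean of $1-\kappa_i$ is large, where $\kappa_i=1/(1+\lambda_i^2\tau^2)$. Their Gauss hypergeometric prior has a hyperparameter that controls which counts are shrunk. Hamura et al.\ \cite{HIS} studied the tail robustness of related priors.

The closest work to ours is that of Paul and Chakrabarti \cite{PC}. They take
\begin{equation}\label{e:class}
\pi_1(\lambda^2)=K(\lambda^2)^{-a-1}L(\lambda^2),
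\end{equation}
with $L$ slowly varying and tail index $a>1$. They suppose that in truth
\begin{equation}\label{e:gamma}
\theta_i\sim(1-p)\,Ga(\alpha,\beta)+p\,Ga(\alpha,\beta+\delta),\qquad \beta\propto p^{C_1},
\end{equation}
with $\alpha,\delta$ fixed and known, $p\to0$ and $C_1>1$. Their main theorem bounds the limiting ratio of the risk of their rule to that of the Oracle by
\begin{equation}\label{e:pc}
(\delta+1)^\alpha\,\PP\Big(Y\le 2a+\alpha-\frac{2(a+\alpha)}{\delta+2}\Big),\qquad Y\sim NB\Big(\alpha,\frac1{\delta+1}\Big).
\end{equation}
They obtain the same bound for an empirical Bayes rule when $p\propto n^{-\epsilon}$. We know of no published improvement of these results.

Three questions arise. First, the constant \eqref{e:pc} exceeds one; can the Oracle risk be attained? Second, when $C_1>1$ the Oracle simply flags every nonzero count; what can be done when the nulls produce most of the nonzero counts? Third, and most important, is any parametric model for the two groups needed? There may be a count at which nulls and signals are about equally frequent. To decide that count, a rule must learn how its frequency is split between the two groups, and the split is not observed.

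We answer these questions with the signal distribution left entirely free. Theorems \ref{t:known} and \ref{t:eb} show that rules based on \eqref{e:og}--\eqref{e:class}, with a data-dependent tail index, have excess risk at most $(1/2+o(1))np/\log(np)$ when $p$ is known and $(c^*+o(1))np/\log(np)$ when it is not. Theorem \ref{t:lower} gives matching lower bounds over all testing rules. In particular, the risk ratio tends to one for every fixed signal distribution. Under the assumptions of the empirical Bayes theorem of \cite{PC}, even the \emph{difference} of the two risks tends to zero (Corollary \ref{c:ratio}).

We draw on ideas from other areas. Recovering a contaminated frequency from higher frequencies was proposed for species data by Chiu and Chao \cite{CC} and Willis \cite{W}. Linear extrapolation in Poisson mixtures by means of Bessel functions and Chebyshev polynomials is due to Orlitsky et al.\ \cite{OSW} and Wu and Yang \cite{WY}. Jana et al.\ \cite{JPW} obtained a logarithmic minimax rate for profile estimation using Laguerre polynomials and damped generating functions, and our lower bound uses their way of bounding coefficients on a circle. Our least favourable distributions are modelled on the interpolation formulas behind Bernstein's inequality \cite{B}. The use of randomization to reduce regret when a sign is only partly identified is known from treatment choice \cite{M,St}, and our rule for known $p$ uses the linear randomization of that literature. To our knowledge, the distribution-free oracle inequalities, the rule that adapts to $p$, and the two exact constants are new.

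Section \ref{s:oracle} describes the model and Section \ref{s:rules} the rules. The results are stated in Section \ref{s:results}, discussed in Section \ref{s:conc} and proved in Section \ref{s:proofs}.

\subsection{Notation}
Put $m=np$, $\Lambda=\log m$ and $P_y(\theta)=e^{-\theta}\theta^y/y!$. For a finite measure $G$ on $[0,\infty)$, $|G|$ is its mass and $f_G(y)=\int P_y\,dG$. The unit mass at $x$ is $\langle x\rangle$, and $x^\pm=\max(\pm x,0)$. The letter $C$ denotes a constant that may change from line to line. At $\gamma=0$ we read $\gamma/\sin\gamma$ as $1$ and $\gamma\cot(\gamma/2)$ as $2$.

\section{The two-group prior and the Bayes Oracle}\label{s:oracle}

Let the triples $(\nu_i,\theta_i,Y_i)$, $1\le i\le n$, be independent, with
\begin{equation}\label{e:model}
\nu_i\sim \mathrm{Bernoulli}(p),\qquad \theta_i\mid\nu_i\sim G_{\nu_i},\qquad Y_i\mid\theta_i,\nu_i\sim Poi(\theta_i).
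\end{equation}
Here $G_0$ and $G_1$ are distributions on $[0,\infty)$, which may depend on $n$. Write $f_j=f_{G_j}$. We test $H_{0i}:\nu_i=0$ against $H_{1i}:\nu_i=1$ for all $i$. The risk $R$ of a rule is its expected number of wrong decisions.

Define
\[
A_y=npf_1(y),\qquad B_y=n(1-p)f_0(y),\qquad D_y=A_y-B_y .
\]
For any rule, possibly randomized, let $\phi_y=n^{-1}\sum_i\PP(H_{0i}\text{ is rejected}\mid Y_i=y)$. Given $Y_i$, the label $\nu_i$ is independent of the other counts. Hence $R=\sum_y\{A_y(1-\phi_y)+B_y\phi_y\}$. The Bayes Oracle therefore rejects when $D_{Y_i}>0$, its risk is $\RBO=\sum_y\min(A_y,B_y)$, and
\begin{equation}\label{e:excess}
R-\RBO=\sum_{y\ge0}\{D_y^+(1-\phi_y)+D_y^-\phi_y\}.
\end{equation}

We express the smallness of the null means through the class
\[
\mathcal N(\rho)=\{G_0:\ f_0(y+1)\le\rho f_0(y)\text{ for all }y\ge0\}.
\]
It contains every distribution on $[0,\rho]$. It also contains $Ga(\alpha,\beta)$ whenever $\max(\alpha,1)\beta\le\rho$, since the ratio of successive probabilities is then $\frac{y+\alpha}{y+1}\frac{\beta}{1+\beta}$.

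\medskip
\noindent\textbf{Assumption 1.} As $n\to\infty$, $p\to0$, $np\to\infty$ and $\rho\log^2n\to0$. Further, $G_0\in\mathcal N(\rho)$.
\medskip

Nothing is assumed about $G_1$. The model \eqref{e:gamma} with $p\propto n^{-\epsilon}$, $0<\epsilon<1$, satisfies Assumption 1 for every $C_1>0$. For large $n$, Assumption 1 gives $\rho\le1/2$ and hence
\begin{equation}\label{e:geom}
D_0<0,\qquad B_{k+1}\le\rho B_k\le B_k/2,\qquad M_k:=\sum_{y\ge k}(A_y+B_y)\le m+2B_k .
\end{equation}

\section{Multiple testing rules using one-group priors}\label{s:rules}

Fix any working shape $\alpha_0>0$ and any cut-off $\zeta\in(0,1/(1+\alpha_0))$. The choice $\alpha_0=\zeta=1/2$ gives the familiar half-thresholding. We use a family of priors \eqref{e:class}, one for each $a>0$. Examples are listed in Subsection \ref{s:priors}.

\medskip
\noindent\textbf{Assumption 2.} For each $a>0$, the density \eqref{e:class} is proper, and $L=L_a$ is positive and bounded with a positive limit at infinity.
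\medskip

Let $w(y;a,\tau)=\E(1-\kappa_i\mid Y_i=y,a,\tau)$, and for $k\ge1$ put
\[
a(k)=(1-\zeta)(k-1)+\tfrac12\{1-\zeta(1+\alpha_0)\}.
\]
Theorem \ref{t:post} provides numbers $\tau_k>0$, which do not depend on $(n,p,G_0,G_1)$, such that
\begin{equation}\label{e:equiv}
w(y;a(k),\tau)>\zeta\iff y\ge k,\qquad 0<\tau\le\tau_k .
\end{equation}
Thus for small $\tau$ it is the tail index that determines the rejection region. Let $N_k=\#\{i:Y_i=k\}$ and $S_k=\#\{i:Y_i\ge k\}$. Our rules have the form
\begin{equation}\label{e:rule}
\text{reject }H_{0i}\text{ if }\ w(Y_i;a(\hat k),\hat\tau)>\zeta,\qquad \hat\tau=\min\{\tau_{\hat k},\max(1,S_1)/n\}.
\end{equation}
Here $\hat\tau$ is the estimate used in \cite{PC}, truncated at $\tau_{\hat k}$. By \eqref{e:equiv}, the rule rejects exactly when $Y_i\ge\hat k$.

To choose $\hat k$, we estimate $D_k=\E N_k-2B_k$. We estimate $B_k$ through a function $\psi_{k,t}(\theta)$ that is close to $P_k(\theta)$ for $\theta$ near zero but is small for all $\theta$. Let $\Phi\in[0,\pi)$ be independent of the data. For an integer $t\ge1$, put $r=t/(t+1)$ and $\gamma=r\Phi$. Write $Q(x)=\{\sin(\sqrt x/4)/(\sqrt x/4)\}^4=\sum_{j\ge0}Q_jx^j$ and define
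\begin{align}
\psi_{1,t}(\theta)&=e^{-\theta/(t+1)}\frac{\gamma}{2t\sin\gamma}\Big(\cos\gamma-\cos\sqrt{\gamma^2+4t\theta}\Big),\label{e:psi1}\\
\psi_{k,t}(\theta)&=P_k(\theta)\,Q(t\theta/k),\qquad k\ge2.\label{e:psik}
\end{align}
By Lemma \ref{l:unb}, these functions have the following unbiased estimators. Set $u_{k,t}(y)=0$ for $y<k$. With $\mathcal L_j$ the Laguerre polynomials, set
\begin{align*}
u_{1,t}(y)&=\frac{\gamma}{\sin\gamma}\,y\,r^{y-1}\int_0^1\!\!\int_0^1\cos(\gamma v)\,\mathcal L_{y-1}\big((t+1)x(1-v^2)\big)\,dv\,dx, && y\ge1,\\
u_{k,t}(k+j)&=Q_j\,(t/k)^j\,(k+j)!/k!, && k\ge2,\ j\ge0.
\end{align*}
Let $t(0)=1$ and $t(x)=\max\{1,\lfloor\log x-\sqrt{\log x}\rfloor\}$ for $x\ge1$. This function is nondecreasing. With $t_k=t(S_k)$, define
\begin{equation}\label{e:T}
T_k=N_k-2\sum_{i=1}^nu_{k,t_k}(Y_i)+\frac{S_k}{t_k^2},\qquad \hat k=\min\{k\ge1:T_k\ge0\}.
\end{equation}
The search ends, because $T_k=0$ when $S_k=0$. We consider two versions.

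\begin{itemize}
\item \emph{Known sparsity.} Take $\Phi=0$. In the definition of $\hat k$, replace $T_1$ by $T_1+2mU/t_1$, where $U$ is an independent uniform variable on $(0,1)$. The risk is denoted by $R_{\mathrm{OG}}$.
\item \emph{Empirical Bayes.} Draw $\Phi$ from the density $\frac12\sin x$ on $(0,\pi)$. This rule uses none of $p,\rho,G_0,G_1$. Its risk is denoted by $R^{\mathrm{EB}}_{\mathrm{OG}}$.
\end{itemize}

\section{Theoretical results}\label{s:results}

Subsection \ref{s:main} contains the main theorems. They rest on the error bounds of Subsection \ref{s:err}, which in turn use the inequalities of Subsection \ref{s:ineq}. Suprema over $(G_0,G_1)$ are taken over all $G_0\in\mathcal N(\rho)$ and all distributions $G_1$ on $[0,\infty)$.

\subsection{Results on the asymptotic Bayes risk}\label{s:main}

\begin{thm}\label{t:known}
In the model \eqref{e:model}, under Assumptions 1 and 2,
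\[
\sup_{G_0,G_1}\big(R_{\mathrm{OG}}-\RBO\big)\le\Big(\frac12+o(1)\Big)\frac{np}{\log(np)}.
\]
\end{thm}

When $p$ is unknown, only the constant changes.

\begin{thm}\label{t:eb}
In the model \eqref{e:model}, under Assumptions 1 and 2,
\[
\sup_{G_0,G_1}\big(R^{\mathrm{EB}}_{\mathrm{OG}}-\RBO\big)\le(c^*+o(1))\frac{np}{\log(np)},\qquad c^*=\max_{0<\gamma<\pi}\frac{\gamma\sin\gamma}2=0.9098\ldots
\]
The nonrandomized rule with $\Phi=\pi/2$ satisfies the same bound with $\pi/2$ in place of $c^*$.
\end{thm}

The constants $1/2$ and $c^*$ are optimal.

\begin{thm}\label{t:lower}
Suppose that $np\to\infty$, that $p\le n^{-\epsilon}$ for some $\epsilon>0$, and that $\liminf\rho/p>0$. Take any sequence of testing rules, possibly randomized and possibly depending on $(n,p,\rho)$. Let $\mathcal E(q,G_0,G_1)$ be its excess risk over the Oracle when the true proportion of signals is $q$. Then
\begin{align*}
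\text{\rm(a)}\quad&\liminf_{n\to\infty}\ \sup_{G_0,G_1}\frac{\mathcal E(p,G_0,G_1)}{np/\log(np)}\ge\frac12,\\
\text{\rm(b)}\quad&\liminf_{n\to\infty}\ \sup_{p/7\le q\le p}\ \sup_{G_0,G_1}\frac{\mathcal E(q,G_0,G_1)}{nq/\log(nq)}\ge c^*.
\end{align*}
\end{thm}

If also $\rho\log^2n\to0$, Theorem \ref{t:known} gives equality in (a). Theorem \ref{t:eb} then applies along every sequence $q\in[p/7,p]$ and gives equality in (b). Ignorance of the sparsity thus costs exactly the factor $2c^*=1.8197\ldots$, and the whole cost is incurred even when $p$ is known up to a factor of seven.

We next state the consequences for the risk ratio.

\begin{cor}\label{c:ratio}
Let Assumption 2 hold.

{\rm(a)} Under Assumption 1, if $f_1(0)\log(np)\to\infty$, then $R^{\mathrm{EB}}_{\mathrm{OG}}/\RBO\to1$. This includes every $G_1$ that does not depend on $n$.

{\rm(b)} In the model \eqref{e:gamma}, let $\alpha,\delta$ be fixed and unknown, and let $p\propto n^{-\epsilon}$ with $0<\epsilon<1$. For every $C_1>0$, $R^{\mathrm{EB}}_{\mathrm{OG}}/\RBO=1+O(1/\log n)$. If $1/C_1$ is not an integer, and in particular if $C_1>1$, then $R^{\mathrm{EB}}_{\mathrm{OG}}-\RBO=O(1/(np))$.
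\end{cor}

\begin{rem}
These conclusions cannot come from a sharper analysis of the rule in \cite{PC}. By Theorem \ref{t:post}, a rule with $a>1$, a fixed cut-off in $(0,1)$ and $\tau\to0$ eventually accepts the counts $0$ and $1$. In \eqref{e:gamma} with $C_1>1$, its limiting risk ratio is therefore at least $1+\alpha\delta/(1+\delta)$. (For $a=\alpha=1.1$ and $\delta=0.5$, this number and \eqref{e:pc} both equal $1.366\ldots$; the entry $1.058$ in Table 1 of \cite{PC} appears to be a numerical slip.) With any fixed $a$, such a rule also rejects some fixed count $k$, so its risk ratio diverges when $C_1<1/k$.

The case $C_1>1$ by itself is easy. The choice $a=a(1)$, $\tau\le\tau_1$ has excess risk at most $2B_1=o(np)$ for every sequence $p\to0$, whether or not $np\to\infty$.
\end{rem}

\begin{rem}
Theorem \ref{t:eb} also holds if the condition $G_0\in\mathcal N(\rho)$ is replaced by $G_0((\rho,\infty))\le\eta_n$, where $\eta_n=o(p/\Lambda)$. To see this, relabel the nulls with $\theta_i>\rho$ as signals. This changes $p$ by a factor $1+o(1)$ and the risk of every rule by $o(m/\Lambda)$. Taking $\rho=\sqrt\beta$ covers null means $\beta X$, where $\beta\le n^{-c}$ for some $c>0$ and $X$ has any fixed distribution with all moments finite.
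\end{rem}

\subsection{Posterior limits and concentration inequalities}\label{s:ineq}

The first result describes the shrinkage weight. The limit for $y>a$ appears in \cite{PC}.

\begin{thm}\label{t:post}
Under Assumption 2, $w(y;a,\tau)$ is nondecreasing in $y$ and tends to $(y-a)^+/(y+\alpha_0)$ as $\tau\to0$. Consequently \eqref{e:equiv} holds for suitable $\tau_k>0$.
\end{thm}

The next two results control the bias and the fluctuations of $T_k$. For nonrandom $t$, put $\mu_{k,t}=\E\{N_k-2\sum_iu_{k,t}(Y_i)\mid\Phi\}$.

\begin{thm}\label{t:bias}
Let $G_0\in\mathcal N(\rho)$ with $\rho\le1/2$. Then $\mu_{k,t}=D_k-2m\int\psi_{k,t}\,dG_1+e_{k,t}$, where
\begin{align}
&-\gamma\tan\frac\gamma2\le2t\,\psi_{1,t}\le\gamma\cot\frac\gamma2, && |e_{1,t}|\le64\,t\rho B_1\frac{\gamma}{\sin\gamma},\label{e:b1}\\
&0\le\psi_{k,t}\le\min\{P_k,\,512P_{k-2}/t^2\}, && 0\le e_{k,t}\le2t\rho B_k\qquad(k\ge2).\label{e:bk}
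\end{align}
\end{thm}

\begin{thm}\label{t:conc}
If $k\ge1$ and $M_k$ exceeds an absolute constant, there is an event $E_k$ with $\PP(E_k^c)\le M_k^{-4}$ on which
\[
t(M_k/2)\le t_k\le\log M_k,\qquad \frac{M_k}{\log^3M_k}\le T_k-\mu_{k,t_k}\le\frac{9M_k}{\log^2M_k}.
\]
\end{thm}

\subsection{Type I and type II error bounds}\label{s:err}

Let $k_0=\min\{k\ge1:B_k\le10m\}$. The following result shows that the search rarely stops before $k_0$. It also shows that only errors at the count $1$ contribute to the leading term of the excess risk.

\begin{thm}\label{t:err}
Under Assumptions 1 and 2, each rule in Theorems \ref{t:known} and \ref{t:eb} satisfies, for large $n$ and uniformly in $(G_0,G_1)$,
\begin{gather}
\PP(\hat k=k)\le B_k^{-4},\qquad 1\le k<k_0,\label{e:early}\\
R-\RBO\le D_1^-\,\PP(\hat k=1)+D_1^+\,\PP(\hat k>1)+o(m/\Lambda).\label{e:reduce}
\end{gather}
\end{thm}

\section{Concluding remarks and scope for future work}\label{s:conc}

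One-group rules can match the Bayes Oracle for quasi-sparse counts without a model for either group, provided that the tail index is learned. Since every such rule thresholds the counts, the statistical work lies in choosing the threshold. We have determined the smallest worst-case cost of this choice, with and without knowledge of $p$.

The results are asymptotic, and the remainders decay only logarithmically. We have not studied the rules numerically and make no claim about moderate sample sizes. The least favourable signals have means of order $1/\log(np)$, and Corollary \ref{c:ratio}(b) shows that the excess risk can be far smaller elsewhere. It remains open whether a full Bayes treatment of $(a,\tau)$ attains the same rate, and what the constants become when the counts have known unequal exposures.

\section{Proofs}\label{s:proofs}

\subsection{Proofs of the theorems}

We begin with two lemmas, the first for the upper bounds and the second for the lower bounds. We use two classical facts \cite[(5.1.16) and (7.21.3)]{Sz}. For $x,z\ge0$, with $J_0$ the Bessel function,
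\begin{equation}\label{e:lag}
\sum_{j\ge0}\mathcal L_j(x)\frac{z^j}{j!}=e^zJ_0(2\sqrt{xz}),\qquad |\mathcal L_j(x)|\le e^{x/2}.
\end{equation}

\begin{lem}\label{l:unb}
If $Y\sim Poi(\theta)$, then $\E\{u_{k,t}(Y)\mid\Phi\}=\psi_{k,t}(\theta)$. Moreover, with $C$ absolute,
\[
\frac{\gamma}{\sin\gamma}\le\frac{\pi t}2,\qquad |u_{k,t}|\le Ct^2e^{t/2},\qquad |\psi_{1,t}(\theta)-P_1(\theta)|\le2t\theta^2\frac{\gamma}{\sin\gamma}.
\]
\end{lem}

\begin{proof}
The function $x/\sin x$ increases on $[0,\pi)$, $\gamma\le\pi r$, and $\sin(\pi r)\ge2/(t+1)$. This gives the first bound.

The uniform distribution on the unit sphere of $\mathbb R^3$ has characteristic function $\sin|\xi|/|\xi|$, and its third coordinate is uniform on $[-1,1]$. Conditioning on that coordinate gives
\[
\int_0^1\cos(\gamma v)J_0\big(z\sqrt{1-v^2}\big)\,dv=\frac{\sin\sqrt{\gamma^2+z^2}}{\sqrt{\gamma^2+z^2}}.
\]
Put $z^2=4t\theta x$ and integrate over $x\in(0,1)$. This yields
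\begin{equation}\label{e:rep}
\psi_{1,t}(\theta)=\theta e^{-\theta/(t+1)}\frac{\gamma}{\sin\gamma}\int_0^1\!\!\int_0^1\cos(\gamma v)J_0\big(2\sqrt{t\theta x(1-v^2)}\big)\,dv\,dx.
\end{equation}
By \eqref{e:lag}, $\E\{Yr^{Y-1}\mathcal L_{Y-1}(\xi)\}=\theta e^{-(1-r)\theta}J_0(2\sqrt{r\theta\xi})$. With $\xi=(t+1)x(1-v^2)$, this proves unbiasedness for $k=1$. Since $yr^{y-1}\le t+1$, we also get $|u_{1,t}|\le(\pi t/2)(t+1)e^{(t+1)/2}$.

Replacing $J_0$ by $1$ in \eqref{e:rep} gives $\theta e^{-\theta/(t+1)}$, which is within $\theta^2$ of $P_1(\theta)$. As $|1-J_0(2\sqrt x)|\le x$, the replacement costs at most $t\theta^2\gamma/\sin\gamma$. This proves the last bound.

For $k\ge2$, unbiasedness follows by comparing power series. We have $Q(x)=\E\cos(V\sqrt x)$, where $V$ is the average of four independent uniform variables on $[-1,1]$. Hence $|Q_j|\le1/(2j)!$. Also $(k+j)!/(k!\,k^j)\le(j+1)!$, and $2^jj!(j+1)!\le2(2j)!$ by induction. Therefore $|u_{k,t}(k+j)|\le2(t/2)^j/j!\le2e^{t/2}$.
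\end{proof}

The next lemma places mass at the points where the cosine in \eqref{e:psi1} equals $\pm1$.

\begin{lem}\label{l:theta}
Fix $\gamma\in(0,\pi)$. For real $t\ge1$ and integers $j\ge1$, put
\[
x_j=\frac{j^2\pi^2-\gamma^2}{4t},\qquad c_j=\frac{j^2\pi^2}{(j^2\pi^2-\gamma^2)^2}.
\]
Let $\sigma_\od$ and $\sigma_\ev$ be the sums of $c_je^{-x_j/t}\langle x_j\rangle$ over odd and even $j$ respectively. Put $d_y=f_{\sigma_\od}(y)-f_{\sigma_\ev}(y)$ and $r_1=2t/(2t+1)$. Then $|\sigma_\ev|<|\sigma_\od|$, and as $t\to\infty$:
\begin{enumerate}
\item[\rm(i)] $|\sigma_\od|\to W_\od:=\dfrac{\gamma+\sin\gamma}{8\gamma(1+\cos\gamma)}$ and $|\sigma_\ev|\to W_\ev:=\dfrac{\gamma-\sin\gamma}{8\gamma(1-\cos\gamma)}$;
\item[\rm(ii)] $f_{\sigma_\od}(1)\to0$, $tf_{\sigma_\od}(1)\to\infty$ and $td_1\to\gamma/(8\sin\gamma)$;
\item[\rm(iii)] $|d_y|\le Ct^3e^{-t/2}r_1^y$ for all $y\ge2$.
\end{enumerate}
\end{lem}

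\begin{proof}
The weights $c_je^{-x_j/t}$ decrease in $j$, so $|\sigma_\ev|<|\sigma_\od|$. Let $v_j=\gamma^2/(j^2\pi^2-\gamma^2)$. The partial fraction expansions of the tangent and cotangent give
\begin{equation}\label{e:pf}
\sum_{j\text{ odd}}v_j=\frac\gamma4\tan\frac\gamma2,\qquad \sum_{j\text{ even}}v_j=\frac12-\frac\gamma4\cot\frac\gamma2 .
\end{equation}
Since $dv_j/d\gamma=2\gamma c_j$, differentiation and dominated convergence prove (i).

For $\Re s>0$, Jacobi's transformation of the theta function states that
\begin{equation}\label{e:jac}
\Theta(s):=\sum_{j\in\mathbb Z}(-1)^je^{-sj^2\pi^2/(4t)}=4\sqrt{\frac{t}{\pi s}}\sum_{l\ge0}e^{-t(2l+1)^2/s}.
\end{equation}
Put $s_0=1+1/t$ and note that $4tx_jc_j=1+v_j$. We have $f_{\sigma_\od}(1)=\sum_{j\text{ odd}}c_jx_je^{-s_0x_j}\to0$ by dominated convergence, whereas $4tf_{\sigma_\od}(1)\ge\sum_{j\text{ odd}}e^{-2x_j}\to\infty$. By \eqref{e:pf} and \eqref{e:jac},
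\[
4td_1=e^{s_0\gamma^2/(4t)}\frac{1-\Theta(s_0)}2+\sum_{j\ge1}(-1)^{j+1}v_je^{-s_0x_j}\longrightarrow\frac12+\Big(\frac{\gamma}{2\sin\gamma}-\frac12\Big).
\]
This proves (ii).

For $|z|<s_0$ and $s=s_0-z$, let $g(z)=\sum_yd_yz^y=\sum_{j\ge1}(-1)^{j+1}c_je^{-sx_j}$. Because $c_jx_j^2=j^2\pi^2/(16t^2)$,
\[
g''(z)=e^{s\gamma^2/(4t)}\,\Theta'(s)/(8t).
\]
On the circle $|z|=1/r_1=1+1/(2t)$ we have $1/(2t)\le|s|\le4$ and $\Re(1/s)\ge1/(2s_0)$. The latter gives $t\Re(1/s)\ge\max\{(t-1)/2,1/4\}$. Differentiating the right side of \eqref{e:jac} now shows that $|\Theta'(s)|\le Ct^4e^{-t/2}$ on the circle. Cauchy's estimate for the coefficients of $g''$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:post}]
The posterior density of $x=1-\kappa_i$ on $(0,1)$ is proportional to
\[
x^{y-a-1}(1-x)^{a+\alpha_0-1}L\Big(\frac{x}{(1-x)\tau^2}\Big).
\]
Hence $w(y+1;a,\tau)=\E(x^2\mid y)/\E(x\mid y)\ge w(y;a,\tau)$. For $y>a$, dominated convergence gives the mean of the $\mathrm{Beta}(y-a,a+\alpha_0)$ distribution as the limit. For $y\le a$, the integral of the display tends to infinity by Fatou's lemma, while its integral over $(\eta,1)$ stays bounded for each $\eta>0$. The limit is then $0$. For $a=a(k)$, the limit exceeds $\zeta$ at $y=k$ and is less than $\zeta$ at $y=k-1$. Monotonicity gives \eqref{e:equiv}.
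\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bias}]
By Lemma \ref{l:unb}, the identity holds with $e_{k,t}=2n(1-p)\int(P_k-\psi_{k,t})\,dG_0$. The bounds on $\psi_{1,t}$ follow from \eqref{e:psi1} by bounding the second cosine by $\pm1$. The bound on $e_{1,t}$ follows from Lemma \ref{l:unb} and
\[
\int\theta^2dG_0=\sum_{y\ge2}y(y-1)f_0(y)\le\frac{2\rho f_0(1)}{(1-\rho)^3}\le16\rho f_0(1).
\]
For $k\ge2$, the inequalities $0\le Q(x)\le\min(1,256/x^2)$ give the bounds on $\psi_{k,t}$. Also $1-Q(x)\le x/2$, so $0\le e_{k,t}\le t(k+1)B_{k+1}/k\le2t\rho B_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:conc}]
Condition on $\Phi$ and write $M=M_k=\E S_k$. Suppose that $|g|\le1$ and that $g(y)=0$ for $y<k$. Then $\sum_i\mathrm{Var}\,g(Y_i)\le M$, and Bernstein's inequality gives
\[
\PP\Big(\Big|\sum_i\{g(Y_i)-\E g(Y_i)\}\Big|>\sqrt M\log M\Big)\le2e^{-(\log M)^2/4}.
\]
Apply this to $\mathbf 1\{y\ge k\}$ and, after rescaling, to $\mathbf 1\{y=k\}-2u_{k,t}(y)$ for each integer $t\le t(2M)$. By Lemma \ref{l:unb}, the latter functions are bounded by $C\sqrt M(\log M)^2e^{-\sqrt{\log M}/2}$. Let $E_k$ be the event that none of these deviations occurs. For large $M$, its complement has probability at most $M^{-4}$.

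On $E_k$ we have $M/2\le S_k\le2M$, and so
\[
\tfrac12\log M\le t(M/2)\le t_k\le t(2M)\le\log M .
\]
Thus $S_k/t_k^2$ lies between $M/(2\log^2M)$ and $8M/\log^2M$. Finally,
\[
|T_k-S_k/t_k^2-\mu_{k,t_k}|\le CM(\log M)^3e^{-\sqrt{\log M}/2}\le M/\log^3M
\]
for large $M$. The assertion follows.
\end{proof}

In the next two proofs, $n$ is large and all remainders are uniform in $(G_0,G_1)$. We write $t_*=t(m/(2\Lambda^2))$, so that $t_*/\Lambda\to1$.

\begin{proof}[Proof of Theorem \ref{t:err}]
\emph{Step 1: early stopping.} Let $k<k_0$. Then $B_k>10m$ and $B_k\le M_k\le3B_k$. Since $t_k\le\log n$, Theorem \ref{t:bias} and Lemma \ref{l:unb} give $|e_{k,t_k}|\le C\rho B_k\log^2n=o(B_k)$. Since $\gamma\tan(\gamma/2)\le2\gamma/\sin\gamma\le\pi t$, they also give $-2m\int\psi_{k,t_k}dG_1\le\pi m$. The term added when $p$ is known is at most $2m$. On $E_k$, the statistic compared with zero is therefore at most $(3+\pi)m-B_k+o(B_k)<0$. This proves \eqref{e:early}.

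\emph{Step 2: from losses to risks.} Let
\[
V_k=\#\{i:\nu_i=0,\,Y_i\ge k\},\qquad V_k'=\#\{i:\nu_i=1,\,Y_i<k\}.
\]
The threshold $k$ has loss $\ell_k=V_k+V_k'$ and risk $R_k=\E\ell_k\le m+2B_k$. Our rule has risk $R=\E\ell_{\hat k}$.

Introduce independent random signs $\varepsilon_i$. Given the data, the sums $\sum_i\varepsilon_i\nu_i\mathbf 1\{Y_i<k\}$ are partial sums of a simple random walk with $\sum_i\nu_i$ steps. Symmetrization and Doob's inequality thus give $\E\sup_k|V_k'-\E V_k'|\le4\sqrt m$. Also $\mathrm{Var}\,V_k\le2B_k$. By the Cauchy--Schwarz inequality, \eqref{e:geom} and \eqref{e:early},
\[
\sum_k\E\big[|V_k-\E V_k|;\hat k=k\big]\le\sum_{k<k_0}\sqrt2\,B_k^{-3/2}+\sum_{k\ge k_0}\sqrt{2B_k}\le C\sqrt m .
\]
Hence $R\le\E R_{\hat k}+C\sqrt m$. Further, $\E[R_{\hat k};\hat k<k_0]\le3\sum_{k<k_0}B_k^{-3}=o(1)$, and $R_k\le21m$ for $k\ge k_0$.

\emph{Step 3: a single good event.} Call $k\ge1$ \emph{active} if $M_k>m/\Lambda^2$. The active indices form a finite initial segment. Let $k_1$ be the first $k\ge2$ that is either inactive or satisfies $A_k+B_k\le M_k/\log^3M_k$. Let $E$ be the intersection of the $E_k$ over the active $k\le k_1$.

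For $2\le k<k_1$ we have $M_k-M_{k+1}\ge1$. Summing the bounds $M_k^{-4}$ therefore gives $\PP(E^c)\le C(m/\Lambda^2)^{-3}$, so that $21m\,\PP(E^c)=o(1)$.

If $k_1$ is active, then \eqref{e:bk} gives $\mu_{k_1,t}\ge-(A_{k_1}+B_{k_1})$ for every $t$. By Theorem \ref{t:conc}, $T_{k_1}\ge0$ on $E$, and so $\hat k\le k_1$. If $k_1$ is inactive, no larger index is active. In both cases, on $E$ the conclusions of Theorem \ref{t:conc} hold at every active $y\le\hat k$, and in particular $t_y\ge t_*$.

\emph{Step 4: the counts other than $1$.} Work on $E\cap\{\hat k\ge k_0\}$. Since $D_0<0$,
\[
R_{\hat k}-\RBO=\sum_{1\le y<\hat k}D_y^++\sum_{y\ge\hat k}D_y^- .
\]
The terms with $y\ge2$ are of four kinds.
\begin{itemize}
\item The inactive $y$ contribute at most $m/\Lambda^2$ in total.
\item The $y>\hat k$ contribute at most $2B_{k_0+1}\le20\rho m$.
\item If $y$ is active and $2\le y<\hat k$, then $\mu_{y,t_y}\le T_y<0$. By \eqref{e:bk}, $D_y^+\le1024\,mf_1(y-2)/t_*^2$. These terms sum to at most $Cm/\Lambda^2$.
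\item If $y=\hat k\ge2$ is active, then $M_y\le21m$ and $0\le T_y\le D_y+2t_y\rho B_y+9M_y/\log^2M_y$. Hence $D_y^-\le C(\Lambda\rho m+m/\Lambda^2)$.
\end{itemize}
Each contribution is $o(m/\Lambda)$, because $\rho\Lambda^2\to0$. The expectation of the term $y=1$ is at most $D_1^-\PP(\hat k=1)+D_1^+\PP(\hat k>1)$. With Steps 2 and 3, this proves \eqref{e:reduce}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:known} and \ref{t:eb}]
By \eqref{e:reduce}, it suffices to bound $\mathcal E_1=D_1^-\PP(\hat k=1)+D_1^+\PP(\hat k>1)$. If $B_1>10m$, then $D_1^+=0$ and $\mathcal E_1\le B_1^{-3}$ by \eqref{e:early}. If $M_1\le m/\Lambda^2$, then $\mathcal E_1\le m/\Lambda^2$. We may thus assume that $m/\Lambda^2<M_1\le21m$. Then $|D_1|\,\PP(E_1^c)=o(1)$.

Put $Z=\Phi/\sin\Phi\ge1$. In every version of the rule, $\E Z\le\pi^2/4$. On $E_1$ we have $t_1\ge t_*$, and Theorems \ref{t:bias} and \ref{t:conc} give
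\[
\Big|T_1-D_1+2m\int\psi_{1,t_1}dG_1\Big|\le C\Big(\frac m{\Lambda^2}+\Lambda\rho m\Big)Z .
\]
On $[0,\pi)$, the function $x\tan(x/2)$ is increasing, and $x\cot(x/2)$ is decreasing, positive and Lipschitz. Also $0\le\Phi-\gamma\le\pi/t_*$. By \eqref{e:b1}, there is therefore a nonrandom $\eta=\eta_n\to0$ such that, on $E_1$,
\begin{equation}\label{e:imp}
\hat k=1\ \Longrightarrow\ D_1^-\le\frac m{t_*}(X_0+\eta Z),\qquad \hat k>1\ \Longrightarrow\ D_1^+\le\frac m{t_*}(X_1+\eta Z).
\end{equation}
For the rules of Theorem \ref{t:eb}, $X_0=\Phi\tan(\Phi/2)$ and $X_1=\Phi\cot(\Phi/2)$. For the rule of Theorem \ref{t:known} we have $0\le\psi_{1,t}\le1/t$, and the added term $2mU/t_1$ gives $X_0=2U$ and $X_1=2(1-U)$.

Let $c=\max_{j=0,1}\sup_{x>0}x\,\PP(X_j\ge x)$. By Markov's inequality, for every $x>0$,
\[
x\,\PP(X_j+\eta Z\ge x)\le x\,\PP\big(X_j\ge(1-\sqrt\eta)x\big)+x\,\PP(\sqrt\eta\,Z\ge x)\le\frac{c}{1-\sqrt\eta}+\sqrt\eta\,\E Z .
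\]
At most one of $D_1^+$ and $D_1^-$ is nonzero. Taking $x=|D_1|t_*/m$ and using \eqref{e:imp}, we obtain $\mathcal E_1\le(c+o(1))m/\Lambda$.

It remains to compute $c$. When $p$ is known, $c=\max_xx(1-x/2)=1/2$. When $\Phi=\pi/2$, $c=\pi/2$. When $\Phi$ has density $\frac12\sin x$, for $0<v<\pi$,
\[
\PP\Big(X_0\ge v\tan\frac v2\Big)=\PP(\Phi\ge v)=\cos^2\frac v2,\qquad \PP\Big(X_1\ge v\cot\frac v2\Big)=\PP(\Phi\le v)=\sin^2\frac v2 .
\]
In both cases the product $x\,\PP(X_j\ge x)$ equals $\frac12v\sin v$. Hence $c=c^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We construct two configurations, indexed by $\iota\in\{\od,\ev\}$, that cannot be told apart and in which $D_1$ has opposite signs. Fix $\gamma\in(0,\pi)$ and apply Lemma \ref{l:theta} with $t=\Lambda+\sqrt\Lambda$. Constants may now depend on $\gamma$, $\epsilon$ and a positive lower bound for $\rho/p$.

\emph{Step 1: the signals.} Let $F$ be the exponential distribution with mean $2t$, so that $f_F(y)=r_1^y/(2t+1)$. Put $\Sigma_\iota=\omega(\sigma_\iota+F/t)$, with $\omega$ chosen so that $|\Sigma_\od|=m$. Write $m_\iota=|\Sigma_\iota|$. Then $m_\iota\sim\omega W_\iota$ and $m_\ev<m$. Configuration $\iota$ has sparsity $m_\iota/n$ and signal distribution $\Sigma_\iota/m_\iota$.

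Let $A_\iota=f_{\Sigma_\iota}(1)$ and $\Delta=A_\od-A_\ev$. By Lemma \ref{l:theta}(ii),
\begin{equation}\label{e:Delta}
\Delta\sim\frac{\omega\gamma}{8\Lambda\sin\gamma},\qquad \Delta=o(A_\od),\qquad A_\od=o(m).
\end{equation}

\emph{Step 2: the nulls.} Choose $\xi_\od,\xi_\ev>0$ with $\xi_\od+\xi_\ev=2\Delta$. Fix an integer $I\ge\max(2,1/\epsilon)$. By the invertibility of Vandermonde matrices, there are finite nonnegative measures $\chi_\od,\chi_\ev$ on $\{1/I,2/I,\dots,1\}$, independent of $n$, with
\[
\int x^y\,d(\chi_\ev-\chi_\od)=\mathbf 1\{y=1\},\qquad 1\le y\le I.
\]
Put $b=\min(\rho,p)$ and $z=A_\od-\xi_\od-\Delta\int x\,d\chi_\od$. By \eqref{e:Delta}, $z>0$ for large $n$ and $z=o(m)$. Let $\Omega_\iota$ be the image of $b^{-1}e^{bx}(\Delta\chi_\iota+z\langle1\rangle)(dx)$ under $x\mapsto bx$. Then
\[
f_{\Omega_\iota}(y)=\frac{b^{y-1}}{y!}\Big(\Delta\int x^yd\chi_\iota+z\Big),\qquad |\Omega_\iota|=o(m/b)=o(n).
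\]
Add to $\Omega_\iota$ an atom at zero that brings its mass to $n-m_\iota$, and normalize. This is the null distribution of configuration $\iota$. It is supported on $[0,\rho]$, so it lies in $\mathcal N(\rho)$.

By construction, $f_{\Omega_\od}(1)=A_\od-\xi_\od$ and $f_{\Omega_\ev}(1)=A_\ev+\xi_\ev$. Thus $D_1=\xi_\od$ in the first configuration and $D_1=-\xi_\ev$ in the second.

\emph{Step 3: indistinguishability.} Let $h_\iota$ be the marginal probability function of one count. Since $2A_\od-\xi_\od=2A_\ev+\xi_\ev$, we have $h_\od(1)=h_\ev(1)$. For $y\ge2$, Lemma \ref{l:theta}(iii) and $b^I\le1/n$ give
\[
n|h_\od(y)-h_\ev(y)|\le\omega|d_y|+\frac{C\Delta b^I}{y!}\le C\sqrt m\,t^3e^{-\sqrt\Lambda/2}r_1^y,\qquad nh_\ev(y)\ge\frac{\omega r_1^y}{t(2t+1)}.
\]
The difference at $y=0$ is at most the sum of the other differences, and $h_\ev(0)\ge1/2$. Hence
\[
n\chi^2(h_\od,h_\ev)=n\sum_y\frac{(h_\od(y)-h_\ev(y))^2}{h_\ev(y)}\le Ct^9e^{-\sqrt\Lambda}\to0 .
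\]
The $\chi^2$ divergence between the laws of $n-1$ counts is $(1+\chi^2(h_\od,h_\ev))^{n-1}-1$, so their total variation distance tends to zero. Consequently the values of $\phi_1$ in the two configurations differ by $o(1)$, uniformly over rules. By \eqref{e:excess}, the two excess risks satisfy
\begin{equation}\label{e:two}
\frac{\mathcal E_\od}{\xi_\od}+\frac{\mathcal E_\ev}{\xi_\ev}\ge1-o(1).
\end{equation}

\emph{Step 4: proof of (a).} Take $\xi_\od=\xi_\ev=\Delta$. In configuration $\ev$, move mass $m-m_\ev$ from the null atom at zero to the signal measure, keeping it at zero. This changes neither $h_\ev$ nor $D_1$, and both configurations now have sparsity $p$. By \eqref{e:Delta} and \eqref{e:two},
\[
\max(\mathcal E_\od,\mathcal E_\ev)\ge\Big(\frac12-o(1)\Big)\Delta=\Big(\frac12-o(1)\Big)\frac{\gamma}{8W_\od\sin\gamma}\,\frac m\Lambda .
\]
As $\gamma\downarrow0$, $W_\od\to1/8$. This proves (a).

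\emph{Step 5: proof of (b).} Let $\gamma=2.0287\ldots$ be the maximizer of $\gamma\sin\gamma$. It satisfies $\sin\gamma=-\gamma\cos\gamma$, so $W_\ev/W_\od=\cot^4(\gamma/2)=0.149\ldots>1/7$. Both sparsities from Step 1 therefore lie in $[p/7,p]$ for large $n$. Take $\xi_\od=\Delta(1-\cos\gamma)$ and $\xi_\ev=\Delta(1+\cos\gamma)$.

If $\mathcal C_n$ is the double supremum in (b), then $\mathcal E_\iota\le(1+o(1))\,\mathcal C_n\omega W_\iota/\Lambda$. By \eqref{e:Delta} and \eqref{e:two},
\[
1-o(1)\le\mathcal C_n\,\frac{8\sin\gamma}{\gamma}\Big(\frac{W_\od}{1-\cos\gamma}+\frac{W_\ev}{1+\cos\gamma}\Big)=\mathcal C_n\,\frac{8\sin\gamma}{\gamma}\cdot\frac1{4\sin^2\gamma}=\frac{\mathcal C_n}{c^*}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ratio}]
Since $D_0<0$, we have $\RBO\ge mf_1(0)$. Theorem \ref{t:eb} gives (a). It also gives the first claim of (b), where $f_1(0)\to(1+\delta)^{-\alpha}$.

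Now suppose that $1/C_1$ is not an integer. For each fixed $y$, $A_y\asymp m$ and $B_y\asymp np^{C_1y}$. Hence, for large $n$, $k_0=\lfloor1/C_1\rfloor+1$, $B_{k_0}=o(m)$ and $D_{k_0}\asymp M_{k_0}\asymp m$. The likelihood ratio is monotone, so the Oracle has threshold $k_0$.

On $E_{k_0}$, Theorems \ref{t:bias} and \ref{t:conc} give $T_{k_0}\ge D_{k_0}-o(m)>0$. Thus $\PP(\hat k>k_0)=O(m^{-4})$. For $k>k_0$ we have $\ell_k\le\ell_{k_0}+\sum_i\nu_i$, and for $k<k_0$ we have $\E\ell_k^2\le CB_k^2$. By the Cauchy--Schwarz inequality and \eqref{e:early},
\[
R^{\mathrm{EB}}_{\mathrm{OG}}-\RBO\le\sum_{k<k_0}\E[\ell_k;\hat k=k]+\E\Big[\sum_i\nu_i;\hat k>k_0\Big]\le C\sum_{k<k_0}B_k^{-1}+\frac Cm=O(1/m).\qedhere
\]
\end{proof}

\subsection{Priors of the form \eqref{e:class}}\label{s:priors}
Each family below satisfies Assumption 2, for any fixed $a'>0$. In each case $L_a$ increases to a finite positive limit.
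\begin{itemize}
\item Three parameter beta normal priors: $L_a(x)=(1+1/x)^{-(a+a')}$.
\item Generalized double Pareto priors: $L_a(x)=\int_0^\infty z^ae^{-z-a'\sqrt{2z/x}}\,dz$.
\item Inverse Gamma priors: $L_a(x)=e^{-a'/x}$.
\end{itemize}

\end{document}
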